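\documentclass[draftclsnofoot,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\T}{{\sf T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\atc}{\mathrm{ATC}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\ENTR}{\mathrm{ENTR}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{The Steady-State Error of Event-Based Diffusion LMS\\ at Communication-Saving Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the event-based diffusion LMS strategy of Wang, Tay and Hu, whose mean-square deviation (MSD) bound does not cover small step sizes. We show that the strategy has the same stability boundary as standard diffusion. For a step size $\mu$ and a triggering threshold $\delta$, its worst-case excess MSD has order $\delta/\mu^2$. This does not vanish at the scale $\delta\asymp\mu^2$, where nodes begin to save messages. Our main result removes this error floor for Gaussian data and gives the exact first-order MSD, $\mu\Tr Z+\tO(\mu^{3/2})$, where $Z$ solves a Lyapunov equation. It holds in every dimension when the normalized threshold is below a constant, and for every normalized threshold when the dimension is large enough. For symmetric weights on a non-bipartite graph, the triggering rate decays exponentially in the normalized threshold. Thus, in high dimension, an arbitrarily small fraction of the messages suffices for an MSD of order $\mu$, and dense networks retain a cooperation gain.
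\end{abstract}

\section{Introduction}
Sensors that observe a common parameter through streaming data can estimate it more accurately by cooperating. Diffusion strategies such as adapt-then-combine (ATC) achieve this without a fusion center. With a small constant step size $\mu$, their steady-state mean-square deviation (MSD) has order $\mu$, and its leading coefficient is known exactly \cite{CS10,Say14}. The price is one broadcast per node per iteration.

This cost can be lowered by consulting fewer neighbors \cite{Ara14}, by compressing messages \cite{SK14}, or by transmitting at level crossings \cite{UKK17}. In the event-based ATC (EB-ATC) strategy of Wang, Tay and Hu \cite{WTH18}, a node broadcasts when the squared distance from its previous broadcast exceeds a threshold $\delta$. Their main result \cite[Theorem 2]{WTH18} bounds the MSD when $\rho(\mathcal E)<1/2$, where $\mathcal E$ is the mean-square transition matrix of ATC. This condition fails for small step sizes. Their explicit bound also needs regressor covariances with condition number below $3+2\sqrt2$. They leave both the exact MSD and the triggering rate undetermined.

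The obstacle is that outdated messages shift the network average at every iteration. Later analyses weaken or eliminate this effect through the design of the algorithm. He \emph{et al.} \cite{He21} let the combination gain vanish with the step size. Singh \emph{et al.} \cite{Sin19} use a combination step that preserves the average. Zhai \emph{et al.} \cite{Zhai26} keep the combination rule of EB-ATC for stochastic gradient descent, and state a threshold penalty of order $\delta/\mu$ under bounded-variance assumptions. Section~\ref{sec:deadlock} shows that no penalty of order smaller than $\delta/\mu^2$ is possible in that generality. General results on stochastic approximation with Markov noise \cite{BMP90,AG24,ZX26} assume that the averaged dynamics are stable. For EB-ATC, this stability is the main thing to be proved.

In this paper, we analyze EB-ATC without modification and with fixed combination weights. Theorem~\ref{thm:gen} replaces $\rho(\mathcal E)<1/2$ by the sharp condition $\rho(\mathcal E)<1$ and gives a tight worst-case bound. Theorem~\ref{thm:main}, the main result, goes below that bound for Gaussian data and determines the MSD to first order when $\delta\asymp\mu^2$. Theorem~\ref{thm:rate} shows that this is the scale at which communication is saved, and quantifies the saving. To our knowledge, no vanishing MSD has previously been established for this strategy at this scale.

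We use several established tools: averaging \cite{BMP90}, conditioning one mixing time into the past \cite{SY19}, the linear representation of consensus with delays \cite{TBA86}, coupling of random iterations \cite{WS04,HMS11}, likelihood-ratio differentiation \cite{Gly90}, and the Laplacian energy used in event-triggered consensus \cite{DFJ12}. The new steps are a mixing estimate for the discontinuous triggering dynamics that is uniform in the dimension, and a proof that the averaged drift points toward the true parameter.

Sections~\ref{sec:model} and~\ref{sec:eb} describe the model and the algorithm. Section~\ref{sec:perf} states the results, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:conc} concludes. Proofs are in the appendices.

\emph{Notations.} We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_Y^2=x^\T Yx$, and $\|x\|_{L^m}=(\E\|x\|^m)^{1/m}$. The spectral radius is $\rho(\cdot)$, and $\preceq$ is the semidefinite order. For a finite list $X$ of vectors, $\diam X$ is its Euclidean diameter. The data up to time $i$ generate the $\sigma$-field $\F_i$. The symbol $\tO(\mu^a)$ stands for $O(\mu^a\log^b(1/\mu))$ with some fixed $b$.

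\section{Data Models and Preliminaries}\label{sec:model}
\subsection{Network and Data Model}
There are $N\ge2$ nodes. At time $i\ge1$, node $k$ observes $u_k(i)\in\Real^M$ and
\[
d_k(i)=u_k(i)^\T w^\circ+v_k(i),
\]
where $w^\circ$ is unknown. Node $k$ gives weight $a_{\ell k}\ge0$ to node $\ell$. These weights sum to one over $\ell$ and vanish outside the neighborhood of $k$. Put $A=[a_{\ell k}]$.

\begin{Assumption}\label{as:1}
All regressors $u_k(i)$ and noises $v_k(i)$ are mutually independent and centered, and their laws do not depend on $i$. The regressors have finite fourth moments and covariances $R_k\succ0$. The noises have variances $\sigma_k^2$.
\end{Assumption}

\subsection{ATC Diffusion Strategy}
ATC computes
\begin{equation}\label{eq:adapt}
\psi_k(i)=w_k(i-1)+\mu_ku_k(i)\big(d_k(i)-u_k(i)^\T w_k(i-1)\big)
\end{equation}
and then $w_k(i)=\sum_\ell a_{\ell k}\psi_\ell(i)$. For any strategy, define
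\[
\tw_k(i)=w^\circ-w_k(i),\qquad \MSD=\limsup_{i\to\infty}\frac1N\sum_k\E\|\tw_k(i)\|^2 .
\]
Suppose that $A$ is primitive, and let $\pi$ be the probability vector with $A\pi=\pi$. For $\mu_k=\mu b_k$, set
\[
K_\atc=\sum_k\pi_kb_kR_k,\qquad \Sigma_\atc=\sum_k\pi_k^2b_k^2\sigma_k^2R_k .
\]
For Gaussian data, it is classical that $\MSD_\atc=\mu\Tr Z_\atc+o(\mu)$, where $K_\atc Z_\atc+Z_\atc K_\atc=\Sigma_\atc$ \cite{Say14}.

\section{Event-Based Diffusion}\label{sec:eb}
EB-ATC \cite{WTH18} uses matrices $Y_k\succ0$ and thresholds $0<\delta_k(i)\le\delta_k$. Let $\overline\psi_k(i)$ be the latest broadcast of node $k$. After \eqref{eq:adapt}, each node performs
\begin{align*}
\gamma_k(i)&=\mathbf 1\big\{\|\psi_k(i)-\overline\psi_k(i-1)\|_{Y_k}^2>\delta_k(i)\big\},\\
\overline\psi_k(i)&=\gamma_k(i)\psi_k(i)+(1-\gamma_k(i))\overline\psi_k(i-1),\\
w_k(i)&=a_{kk}\psi_k(i)+\sum_{\ell\ne k}a_{\ell k}\overline\psi_\ell(i).
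\end{align*}
The initial values $\psi_k(0)=\overline\psi_k(0)$ are deterministic, and the last equation defines $w_k(0)$. We measure communication by the long-run expected network triggering rate
\[
\ENTR=\limsup_{n\to\infty}\frac1{nN}\sum_{i=1}^n\sum_k\E\gamma_k(i).
\]
The main result concerns the following setting.

\begin{Assumption}\label{as:2}
The matrix $A$ is primitive, the regressors and noises are Gaussian, and
\[
\mu_k=\mu b_k,\qquad \delta_k(i)=\mu^2M\theta_k^2,\qquad \theta_k>0,\qquad \theta:=\max_k\theta_k\le\Theta .
\]
The numbers $b_k,\sigma_k^2$ and the eigenvalues of $R_k,Y_k$ lie in $[1/\kappa,\kappa]$.
\end{Assumption}

Here $\kappa\ge1$ and $\Theta>0$ are arbitrary. The normalized threshold $\theta_k$ measures the triggering radius in units of a typical update, whose length has order $\mu\sqrt M$.

\section{Performance Analysis}\label{sec:perf}
Lemmas~\ref{lem:step}--\ref{lem:drift} are stated under Assumptions~\ref{as:1} and~\ref{as:2}. In these lemmas and their proofs, the constants $c,C>0$ and $\eta\in(0,1)$ may change from line to line. They depend only on $A,\kappa,\Theta$ and on the order of any moment involved. In particular, they do not depend on $M$.

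\subsection{Network Error Recursion Model}
The gap $\epsilon_k(i)=\psi_k(i)-\overline\psi_k(i)$ satisfies
\[
\|\epsilon_k(i)\|\le r:=\max_\ell\big(\delta_\ell/\lambda_{\min}(Y_\ell)\big)^{1/2}.
\]
Let $\mathcal A=A\otimes I_M$, $\mathcal C=(A-\diag\{a_{kk}\})\otimes I_M$ and $\mathcal B(i)=\mathcal A^\T\diag\{I_M-\mu_ku_k(i)u_k(i)^\T\}$. As in \cite{WTH18}, the stacked errors obey
\begin{equation}\label{eq:err}
\tw(i)=\mathcal B(i)\tw(i-1)-\mathcal A^\T\col\{\mu_ku_k(i)v_k(i)\}+\mathcal C^\T\epsilon(i).
\end{equation}

We need the dynamics of the gap as well as its size. Under Assumption~\ref{as:2}, put $y_k=\psi_k/\mu$, $z_k=\overline\psi_k/\mu$ and $r_k=\theta_k\sqrt M$. Then
\begin{equation}\label{eq:sys}
\begin{aligned}
y_k(i)&=a_{kk}y_k(i-1)+\sum_{\ell\ne k}a_{\ell k}z_\ell(i-1)+g_k(i),\\
z_k(i)&=\begin{cases}y_k(i),&\|y_k(i)-z_k(i-1)\|_{Y_k}>r_k,\\ z_k(i-1),&\text{otherwise},\end{cases}
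\end{aligned}
\end{equation}
with inputs $g_k(i)=b_ku_k(i)e_k(i)$, where $e_k(i)=u_k(i)^\T\tw_k(i-1)+v_k(i)$. The state $X=(y,z)$ is a list of $2N$ vectors. We only consider states with $\|y_k-z_k\|_{Y_k}\le r_k$ for all $k$, a property that \eqref{eq:sys} preserves. The increment of the centroid $\sum_k\pi_ky_k$ at time $i$ is
\begin{equation}\label{eq:H}
H(i)=\sum_k\pi_kg_k(i)-\sum_k\pi_k(1-a_{kk})\big(y_k(i-1)-z_k(i-1)\big).
\end{equation}
The two sums have the same order in $\mu$, so the second cannot be discarded.

For $w\in\Real^M$, the \emph{frozen system} is \eqref{eq:sys} driven instead by $e_k(i)=u_k(i)^\T w+v_k(i)$. Its inputs are independent, and it does not involve $\mu$. We denote its law by $\Prob_w$ and write $s=1+\|w\|$.

\begin{Lemma}\label{lem:step}
Let $g=b_ku_k(u_k^\T w+v_k)$. There is $p>0$, depending only on $\kappa$ and $\Theta$, such that for all $w,x,x'\in\Real^M$ and $t>0$,
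\begin{align}
\Prob\big(\|x+g\|_{Y_k}>r_k\text{ and }\|x'+g\|_{Y_k}>r_k\big)&\ge p,\label{eq:fire}\\
\Prob\big(\big|\|x+g\|_{Y_k}-r_k\big|\le t\sqrt M\big)&\le Ct^{1/4},\label{eq:shell}\\
\Prob\big(\|x+g\|_{Y_k}\le r_k\big)&\le C(\theta/s)^{1/2}\quad\text{if }M\ge2.\label{eq:ball}
\end{align}
\end{Lemma}
\begin{proof}Given in Appendix~\ref{ap:step}.\end{proof}

Fix a unit vector $\xi$, and let $[X]$ be the diameter of $X$ in the norm $\nu(x)=\|x\|/\sqrt M+|\xi^\T x|$. The frozen increments forget the initial state at a rate that is independent of $M$ and $w$.

\begin{Lemma}\label{lem:mix}
Under $\Prob_w$, with the inputs extended to all $i\in\mathbb Z$, there is a stationary sequence $H^*(i)$, each term a function of the inputs up to time $i$, such that for every unit $\xi$, every initial state and every $n\ge1$,
\begin{gather}
\|[X(n)]\|_{L^m}\le C(s+[X(0)]),\qquad \|\xi^\T H^*(n)\|_{L^2}\le Cs,\label{eq:mom}\\
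\|\xi^\T(H(n)-H^*(n))\|_{L^2}\le C\eta^n(s+[X(0)])^2.\label{eq:mix}
\end{gather}
\end{Lemma}
\begin{proof}Given in Appendix~\ref{ap:mix}.\end{proof}

\subsection{Mean Error Analysis}
The averaged drift at error $w$ is $h(w)=\E_wH^*(0)$. Start the frozen system from $X(0)=0$, and put
\[
U_n=\sum_k\pi_ky_k(n),\qquad S_n=\sum_{i=1}^n\sum_k\frac{u_k(i)v_k(i)}{\sigma_k^2}.
\]
The effective gain and the effective noise covariance are
\begin{equation}\label{eq:KS}
K=\lim_{n\to\infty}\frac1n\E_0[U_nS_n^\T],\qquad \Sigma=\lim_{n\to\infty}\frac1n\E_0[U_nU_n^\T].
\end{equation}
They depend on neither $\mu$ nor $w^\circ$.

\begin{Lemma}\label{lem:lin}
Both limits exist and have norm at most $C$. The $n$th terms in \eqref{eq:KS} are within $Cn^{-1/2}$ of their limits. For all $w$ and $n\ge1$,
\begin{align}
\|h(w)-Kw\|&\le C(\eta^n+n\|w\|^2),\label{eq:near}\\
\|h(w)-K_\atc w\|&\le Cs(\theta/s)^{1/8},\label{eq:far}\\
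\|K-K_\atc\|+\|\Sigma-\Sigma_\atc\|&\le C\theta^{1/24}.\label{eq:small}
\end{align}
\end{Lemma}
\begin{proof}Given in Appendix~\ref{ap:lin}.\end{proof}

The next lemma shows that the drift reduces the error. For large thresholds, the reason is that in high dimension the triggering times barely depend on any single component of the regressors. Let $\bar a=\max_{\ell,k}a_{\ell k}$.

\begin{Lemma}\label{lem:drift}
Let $\varepsilon\in(0,1)$. There are $\theta_0>0$ and $M_0$, depending only on $A,\kappa,\Theta,\varepsilon$, such that if
\begin{equation}\label{eq:cond}
\theta\le\theta_0\qquad\text{or}\qquad M\ge M_0,
\end{equation}
then
\begin{equation}\label{eq:coer}
w^\T h(w)\ge c\|w\|^2\quad\text{and}\quad w^\T Kw\ge c\|w\|^2\qquad\text{for all }w.
\end{equation}
If $M\ge M_0$, then also
\begin{equation}\label{eq:gain}
\Sigma\preceq(1+\varepsilon)\,\chi\,\max_k(b_k\sigma_k^2)\,\frac{K+K^\T}{2},\qquad \chi=\min\{1,\;C_0\bar a\log N\},
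\end{equation}
where $C_0$ depends only on $\kappa$ and $\Theta$.
\end{Lemma}
\begin{proof}Given in Appendix~\ref{ap:drift}.\end{proof}

\subsection{Mean-square Error Analysis}
We first record what the size of the gap alone implies. Define
\[
\mathcal E=\E[\mathcal B(i)^\T\otimes\mathcal B(i)^\T],\qquad \alpha=\max_k(1-a_{kk}),\qquad \beta=\max_k\big\|\E(I_M-\mu_ku_ku_k^\T)^2\big\|^{1/2}.
\]

\begin{Theorem}\label{thm:gen}
{\rm (Stability and Worst-case Error)} Let Assumption~\ref{as:1} hold. If $\rho(\mathcal E)<1$, the MSD of EB-ATC is finite for every initialization. If $\rho(\mathcal E)>1$, it is infinite for some initialization. If $\beta<1$, as is the case for all small step sizes, then
\begin{equation}\label{eq:gen}
\big|\sqrt{\MSD}-\sqrt{\MSD_\atc}\big|\le\frac{\alpha r}{1-\beta}.
\end{equation}
\end{Theorem}
\begin{proof}Given in Appendix~\ref{ap:gen}.\end{proof}

Inequality \eqref{eq:gen} is a mean-square counterpart of the mean error bound in \cite[Theorem 1]{WTH18}. Under Assumption~\ref{as:2}, its right side tends to a positive constant as $\mu\to0$. The main theorem shows that the MSD nevertheless vanishes, and identifies its leading term.

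\begin{Theorem}\label{thm:main}
{\rm (Exact First-order MSD)} Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\varepsilon\in(0,1)$. There are $\theta_0>0$ and $M_0$, depending only on $A,\kappa,\Theta,\varepsilon$, such that the following holds under \eqref{eq:cond}. The equation
\[
KZ+ZK^\T=\Sigma
\]
has a unique solution $Z$, which is positive definite. For every node and every initialization, as $\mu\to0$ with the other parameters fixed,
\begin{equation}\label{eq:main}
\limsup_{i\to\infty}\big|\E\|\tw_k(i)\|^2-\mu\Tr Z\big|=\tO(\mu^{3/2}).
\end{equation}
In particular, $\MSD=\mu\Tr Z+\tO(\mu^{3/2})$. Moreover,
\begin{align}
|\Tr Z-\Tr Z_\atc|&\le\varepsilon\Tr Z_\atc&&\text{if }\theta\le\theta_0,\label{eq:a}\\
\mu\Tr Z&\le(1+\varepsilon)\,\chi\,\frac M2\max_k\mu_k\sigma_k^2&&\text{if }M\ge M_0,\label{eq:b}
\end{align}
with $\chi$ as in \eqref{eq:gain}.
\end{Theorem}
\begin{proof}Given in Appendix~\ref{ap:main}.\end{proof}

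\begin{Remark}
A non-cooperating node has first-order MSD $M\mu_k\sigma_k^2/2$, so $1/\chi$ is a guaranteed cooperation gain over the worst such node. The comparison is at equal step sizes and says nothing about convergence speed. The proof of \eqref{eq:main} uses \eqref{eq:cond} only through \eqref{eq:coer}, so the expansion holds whenever \eqref{eq:coer} does.
\end{Remark}

\subsection{Triggering Rate Analysis}
For symmetric $A$, let $q=\lambda_{\min}(I_N+A-2\diag\{a_{kk}\})$. The quadratic form of this matrix is $\sum_{\ell<k}a_{\ell k}(x_\ell+x_k)^2$. Hence, for a connected network, $q>0$ exactly when the graph of positive off-diagonal weights is not bipartite.

\begin{Theorem}\label{thm:rate}
{\rm (Triggering Rate)} Under Assumptions~\ref{as:1} and~\ref{as:2},
\begin{equation}\label{eq:low}
\E\gamma_k(i)\ge\Prob\big(b_k|v_k|\,\|u_k\|_{Y_k}>\theta_k\sqrt M\big)
\end{equation}
for all $i$ and $\mu$, and $\limsup_{\mu\to0}\ENTR<1$. Suppose in addition that \eqref{eq:cond} holds, $A$ is symmetric, $Y_k=I_M$ and $\theta_k=\theta$. Then
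\begin{equation}\label{eq:up}
\limsup_{\mu\to0}\ENTR\le C_1e^{-c_1q\theta},
\end{equation}
where $c_1,C_1>0$ depend only on $\kappa$.
\end{Theorem}
\begin{proof}Given in Appendix~\ref{ap:rate}.\end{proof}

\begin{Remark}
For fixed weights, \eqref{eq:gen} gives a vanishing MSD only if $\delta_k=o(\mu^2)$. By \eqref{eq:low}, such thresholds force $\ENTR\to1$. In contrast, every threshold covered by Theorem~\ref{thm:main} saves a fraction of the messages that stays positive as $\mu\to0$.
\end{Remark}

\section{Examples}\label{sec:ex}
\subsection{Bounded Data Can Stop All Communication}\label{sec:deadlock}
Let $u_k$ be uniform on $\{\pm1\}^M$ and $v_k$ uniform on $\{\pm\sigma\}$. Take $a_{kk}=1-\alpha$, $Y_k=I_M$, $\mu_k=\mu\le1/M$, and constant thresholds $r^2$ with $r=\mu\theta\sqrt M$ and $\alpha\theta>\sigma$. Start from zero, with $w^\circ=(\alpha\theta-\sigma,0,\dots,0)^\T$. Then $|d_k(i)|\le\alpha\theta$. As long as no node has transmitted,
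\[
\|\psi_k(i)\|\le(1-\alpha)\|\psi_k(i-1)\|+\mu\sqrt M\,|d_k(i)|\le(1-\alpha)r+\alpha r=r .
\]
By induction, no node ever transmits, and $\sqrt{\MSD}\to\alpha\theta-\sigma$ as $\mu\to0$. For $M=1$, the right side of \eqref{eq:gen} equals $\alpha\theta$. Since $\sigma$ may be arbitrarily small, the constant in \eqref{eq:gen} cannot be reduced. The example also shows that Theorem~\ref{thm:main} needs a hypothesis on the data distribution, however large $M$ is.

The same effect occurs in the algorithm of \cite{Zhai26}. Give every node the noiseless cost $(x-\alpha)^2/2$, self-weight $1-\alpha\in(0,1)$, step size $\mu<1-\alpha$ and triggering radius $\sqrt\delta=\mu$. Started from zero, the iterates follow $x\mapsto(1-\alpha-\mu)x+\mu\alpha$ and stay in $[0,\mu)$. No message is sent, and the squared gradient tends to $\alpha^2$ as $\mu\to0$, while $\delta/\mu\to0$.

\subsection{Few Messages with a Large Cooperation Gain}
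Consider Gaussian data on the complete graph with $N\ge3$, $a_{\ell k}=1/N$, $R_k=Y_k=I_M$ and $b_k=\sigma_k=1$. Then $\bar a=1/N$ and $q=1-2/N\ge1/3$. Given $\varepsilon\in(0,1)$, choose a common threshold $\theta=\Theta$ with $C_1e^{-c_1\theta/3}\le\varepsilon$. This choice does not depend on $N$. For $M\ge M_0(N,\varepsilon)$, Theorems~\ref{thm:main} and~\ref{thm:rate} give
\[
\limsup_{\mu\to0}\ENTR\le\varepsilon,\qquad \lim_{\mu\to0}\frac{\MSD}{\MSD_\atc}\le2C_0\log N,
\]
where $C_0$ depends only on $\varepsilon$. For non-cooperative LMS, the corresponding ratio is $N$.

\section{Conclusion}\label{sec:conc}
EB-ATC has the stability boundary of ATC, and its worst-case excess MSD has order $\delta/\mu^2$. For Gaussian data under \eqref{eq:cond}, this error floor is absent at thresholds that save communication, and a Lyapunov equation gives the MSD to first order. Our constants $\theta_0$ and $M_0$ are not explicit and are probably very conservative. We have not determined whether \eqref{eq:coer} holds for large thresholds in low dimension.

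\appendices
\section{Proof of Lemma~\ref{lem:step}}\label{ap:step}
We drop the index $k$ from $u,v,b,R,Y$. If $G$ is a standard Gaussian vector in $\Real^n$, Jensen's inequality gives $\E(\|G\|^2/n)^{-1/4}\le\E|G_1|^{-1/2}<\infty$. Therefore
\begin{equation}\label{eq:neg}
\E\big(\|u\|/\sqrt M\big)^{-1/2}\le C,
\end{equation}
with a constant depending only on $\kappa$. Given $u$, the point $x+g$ moves along a line as $v$ varies, with speed $b\|u\|_Y$ in the norm $\|\cdot\|_Y$.

The values of $v$ with $\|x+g\|_Y\le r_k$ form an interval of length at most $2r_k/(b\|u\|_Y)$, and the same holds for $x'$. Among sets of a given Lebesgue measure, a centered interval has the largest probability under the law of $v$. So the probability in \eqref{eq:fire} is at least $\Prob(b|v|\|u\|_Y>2\Theta\sqrt M)$. By \eqref{eq:neg} and Markov's inequality, $\|u\|/\sqrt M$ exceeds a constant with probability at least $1/2$. This proves \eqref{eq:fire}.

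For \eqref{eq:shell}, we may assume $t\le1$. A line meets the shell in a set of $Y$-length at most
\[
2\big((r_k+t\sqrt M)^2-(r_k-t\sqrt M)_+^2\big)^{1/2}\le C\sqrt{tM}.
\]
The conditional probability is thus at most $\min\{1,C\sqrt{tM}/\|u\|\}\le(C\sqrt{tM}/\|u\|)^{1/2}$. Now apply \eqref{eq:neg}.

For \eqref{eq:ball}, write $w=\|w\|\xi$ with $\|\xi\|=1$, and set
\begin{equation}\label{eq:split}
\phi=\xi^\T u,\qquad u^\perp=\Pi u,\qquad \Pi=I_M-\frac{R\xi\xi^\T}{\xi^\T R\xi}.
\end{equation}
The vector $u^\perp$ is independent of $(\phi,v)$, and hence of $e=\|w\|\phi+v$. The latter is Gaussian with standard deviation at least $cs$. Since $\|\Pi\|\le1+\kappa^2$, the event in \eqref{eq:ball} implies $\|\Pi x+beu^\perp\|\le Cr_k$. Given $u^\perp$, this has probability at most $(Cr_k/(s\|u^\perp\|))^{1/2}$. Finally, $R^{-1/2}u^\perp$ is standard Gaussian on a hyperplane, so \eqref{eq:neg} holds for $u^\perp$ when $M\ge2$. \qed

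\section{Proof of Lemma~\ref{lem:mix}}\label{ap:mix}
\emph{Step 1: Moments.} Given the triggering pattern, \eqref{eq:sys} is linear:
\begin{equation}\label{eq:linear}
X(i)=P_{\gamma(i)}X(i-1)+G(i).
\end{equation}
Here $P_\gamma$ is a row-stochastic $2N\times2N$ matrix, and each entry of $G(i)$ is zero or one of the $g_k(i)$. Gaussian moment bounds give $\|\nu(g_k(i))\|_{L^m}\le Cs$.

Let $\tau(P)=\frac12\max_{a,b}\sum_j|P_{aj}-P_{bj}|$ be the ergodicity coefficient \cite{Sen81}. It is submultiplicative and at most one. In any norm, the diameter of $PX$ is at most $\tau(P)$ times that of $X$. Write $\tau_{n,j}=\tau(P_{\gamma(n)}\cdots P_{\gamma(j+1)})$.

Let $P_{\mathbf 1}$ correspond to all nodes transmitting. One application of $P_{\mathbf 1}$ makes $y=z$, and each further application acts as $A^\T$. By primitivity, $\tau(P_{\mathbf 1}^L)\to0$ as $L\to\infty$. Fix $L$ with $\tau(P_{\mathbf 1}^L)\le1/2$. By \eqref{eq:fire}, all nodes transmit throughout a block of $L$ steps with conditional probability at least $p^{NL}$. Therefore, for each $a>0$,
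\begin{equation}\label{eq:tau}
\E[\tau_{j+n,j}^a\mid\F_j]\le\big(1-p^{NL}(1-2^{-a})\big)^{\lfloor n/L\rfloor}.
\end{equation}
This also holds when $j$ is a stopping time. Iterating \eqref{eq:linear} gives
\[
[X(n)]\le[X(0)]+\sum_{j=1}^n\tau_{n,j}[G(j)].
\]
H\"older's inequality and \eqref{eq:tau} prove the first bound in \eqref{eq:mom}.

\emph{Step 2: Coupling.} Run two copies $X,X'$ with the same inputs. Put $D=X-X'$ and $\mathfrak d(i)=\diam D(i)/\sqrt M$. The first equation of \eqref{eq:sys} can be written as
\begin{equation}\label{eq:pert}
y(i)=\mathcal A^\T y(i-1)+g(i)-\mathcal C^\T\big(y(i-1)-z(i-1)\big).
\end{equation}
The inputs cancel in $D$, all gaps have norm at most $C\sqrt M$, and $\tau((A^\T)^i)\le C\eta^i$. Hence $\mathfrak d(i)\le C(\eta^i\mathfrak d(0)+1)$ on every sample path. So $\mathfrak d(i)\le C$ for all $i\ge t_0:=\lceil C\log(2+\mathfrak d(0))\rceil$.

Call $i$ a \emph{mismatch} if $\gamma(i)\ne\gamma'(i)$. At time $i+1$, the vectors tested by a node in the two copies differ by at most $\mathfrak d(i)\sqrt M$. By \eqref{eq:shell}, a mismatch at that time has conditional probability at most $C\mathfrak d(i)^{1/4}$. If $i$ is not a mismatch, then $D(i)=P_{\gamma(i)}D(i-1)$. Let $t\ge t_0$ be a stopping time, and let $J$ be the waiting time from $t$ to the next mismatch. By \eqref{eq:tau},
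\begin{equation}\label{eq:J}
\Prob(J=j\mid\F_t)\le C\eta^j\,\mathfrak d(t)^{1/4},\qquad j\ge1.
\end{equation}

By \eqref{eq:fire}, with conditional probability at least $p^{NL'}$, all nodes of both copies transmit during the next $L'$ steps. On this event there is no mismatch in those steps, and $\mathfrak d(t+L')\le C\tau(P_{\mathbf 1}^{L'})$. Choose the constant $L'$ so large that \eqref{eq:J}, applied at $t+L'$, then sums to at most $1/2$. It follows that
\[
\Prob(J=\infty\mid\F_t)\ge p_1:=p^{NL'}/2 .
\]
For a constant $\lambda>1$ close enough to one, we obtain
\[
\E[\lambda^J\mathbf 1\{J<\infty\}\mid\F_t]\le1-p_1+C\sum_{j\ge1}(\lambda^j-1)\eta^j\le1-p_1/2 .
\]
Apply this at $t_0$ and at each later mismatch. The expected sum of $\lambda^{j-t_0}$ over all mismatches $j>t_0$ is then at most $2/p_1$. Decreasing $\lambda$ so that $\lambda^{t_0}\le C(1+\mathfrak d(0))$ gives
\begin{equation}\label{eq:late}
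\Prob(\text{some mismatch occurs after time }n)\le C\eta^n(1+\mathfrak d(0)).
\end{equation}
With $n'=\lfloor n/2\rfloor$, we have
\[
[D(n)]\le\tau_{n,n'}[D(n')]+[D(n)]\,\mathbf 1\{\text{some mismatch occurs after }n'\}.
\]
Step 1, \eqref{eq:tau}, \eqref{eq:late} and H\"older's inequality now yield
\begin{equation}\label{eq:couple}
\|[D(n)]\|_{L^2}\le C\eta^n\big(s+[X(0)]+[X'(0)]\big)^2 .
\end{equation}

\emph{Step 3: Stationary increments.} By \eqref{eq:H}, $|\xi^\T(H(n)-H'(n))|\le[D(n-1)]$. Let $H^{(n)}(i)$ be the increment at time $i$ of the system started from zero at time $i-n$. Applying \eqref{eq:couple} conditionally on $\F_{i-n}$ gives
\begin{equation}\label{eq:cauchy}
\|\xi^\T(H^{(n+1)}(i)-H^{(n)}(i))\|_{L^2}\le Cs^2\eta^n .
\end{equation}
So $H^{(n)}(i)$ converges in $L^2$ to a stationary limit $H^*(i)$. Step 1 and \eqref{eq:H} give the second bound in \eqref{eq:mom}. To obtain \eqref{eq:mix}, compare $H(n)$ with $H^{(n)}(n)$ by \eqref{eq:couple}, and sum \eqref{eq:cauchy}. \qed

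\section{Proof of Lemma~\ref{lem:lin}}\label{ap:lin}
Throughout, $X(0)=0$. Matrix norms are bounded by testing against pairs of unit vectors.

\emph{Step 1: The limits.} Under $\Prob_0$ the inputs are symmetric, and $H(n)$ is an odd function of them. Hence $\E_0H(n)=0=h(0)$. Let
\[
\Gamma_j=\E_0[H^*(j)H^*(0)^\T].
\]
For $j\ge1$, $H(j)$ is independent of $H^*(0)$, so \eqref{eq:mix} gives $\|\Gamma_j\|\le C\eta^j$. It also gives $\|\xi^\T(U_n-\sum_{i=1}^nH^*(i))\|_{L^2}\le C$. The second limit in \eqref{eq:KS} therefore exists, with error at most $Cn^{-1/2}$, and
\begin{equation}\label{eq:GK}
\Sigma=\Gamma_0+\sum_{j\ge1}(\Gamma_j+\Gamma_j^\T).
\end{equation}
Next, put $K_n=\E_0[H(n)S_n^\T]$. The summands of $S_n$ are independent and centered, so
\[
\E_0[U_nS_n^\T]=\sum_{i=1}^nK_i,\qquad K_{n+1}-K_n=\E_0\big[\big(H^{(n+1)}(n+1)-H^{(n)}(n+1)\big)S_{n+1}^\T\big].
\]
By \eqref{eq:cauchy}, the last matrix has norm at most $C\eta^n\sqrt{n+1}$. Thus $K_n$ converges geometrically. Its limit is $K$, and the first limit in \eqref{eq:KS} has error at most $C/n$.

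\emph{Step 2: Proof of \eqref{eq:near}.} For the pairs $(u_k(i),e_k(i))_{i\le n}$, the likelihood ratio of $\Prob_w$ with respect to $\Prob_0$ is
\[
\Lambda=\exp(w^\T S_n-Q/2),\qquad Q=\sum_{i\le n}\sum_k(u_k(i)^\T w)^2/\sigma_k^2 .
\]
Under $\Prob_0$ and given the regressors, $w^\T S_n$ is centered Gaussian with variance $Q$. Hence
\[
\E_0(\Lambda-1-w^\T S_n)^2=\E(e^Q-1-Q)\le\E[Q^2e^Q]\le C(n\|w\|^2)^2
\]
whenever $nN\kappa^2\|w\|^2\le1/4$. The last step is Jensen's inequality, since $Q$ is a sum of $nN$ terms, each at most $\kappa^2\|w\|^2$ times a squared standard Gaussian. By Cauchy--Schwarz, $\|\E_wH(n)-K_nw\|\le Cn\|w\|^2$. Together with \eqref{eq:mix} and the convergence of $K_n$, this proves \eqref{eq:near} in this range. Outside it, $\|h(w)-Kw\|\le Cs\le Cn\|w\|^2$.

\emph{Step 3: Proof of \eqref{eq:far} and \eqref{eq:small}.} The gap $y_k(i)-z_k(i)$ vanishes unless $\gamma_k(i)=0$. For $M\ge2$, H\"older's inequality, \eqref{eq:ball} and \eqref{eq:mom} give
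\[
\|\xi^\T(y_k(i)-z_k(i))\|_{L^2}\le Cs(\theta/s)^{1/8}.
\]
For $M=1$, the same bound follows from $|y_k-z_k|\le C\theta$. Since $\E_wg_k(i)=b_kR_kw$, equation \eqref{eq:H} yields \eqref{eq:far}.

At $w=0$, let $U_n^0=\sum_{i\le n}\sum_k\pi_kg_k(i)$. Then $\|\xi^\T(U_n-U_n^0)\|_{L^2}\le Cn\theta^{1/8}$. Replacing $U_n$ by $U_n^0$ in \eqref{eq:KS} gives exactly $K_\atc$ and $\Sigma_\atc$ for every $n$. The left side of \eqref{eq:small} is therefore at most $C(n^{-1/2}+n\theta^{1/8})$. Take $n=\lceil\theta^{-1/12}\rceil$. \qed

\section{Proof of Lemma~\ref{lem:drift}}\label{ap:drift}
\emph{Step 1: Reduction to an annulus.} Set
\[
L_0=\lceil p^{-1}\log(4N)\rceil,\qquad \omega=(32\kappa^2N^2L_0^3)^{-1}.
\]
Note that $K_\atc\succeq\kappa^{-2}I_M\succeq\omega I_M$. For $0<\|w\|\le1$, taking $n=\lceil\|w\|^{-1/2}\rceil$ in \eqref{eq:near} gives $\|h(w)-Kw\|\le C\|w\|^{3/2}$. By this and \eqref{eq:far}, there are constants $0<w_-<w_+$ such that
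\[
\|h(w)-Kw\|\le\tfrac\omega4\|w\|\ \text{ if }\|w\|\le w_-,\qquad \|h(w)-K_\atc w\|\le\tfrac\omega2\|w\|\ \text{ if }\|w\|\ge w_+ .
\]
So \eqref{eq:coer} holds with $c=\omega/4$ once we show that, for all unit $\xi$,
\begin{equation}\label{eq:goal}
\xi^\T K\xi\ge\omega/2,\qquad \xi^\T h(t\xi)\ge\omega t/2\quad(w_-\le t\le w_+).
\end{equation}
For small $\theta$, this follows from \eqref{eq:far} and \eqref{eq:small}. It remains to treat large $M$.

\emph{Step 2: Nonnegative weights.} Let $w=t\xi$ with $0\le t\le w_+$, and run the frozen system from zero. Fix a multiple $n$ of $L_0$. Given the triggering pattern, define a backward random walk on node--time pairs as follows. It starts at $(k,n)$ with probability $\pi_k$. From $(k,i)$, it selects $\ell$ with probability $a_{\ell k}$. If $\ell=k$, it moves to $(k,i-1)$. Otherwise it moves to $(\ell,j)$, where $j\le i-1$ is the latest transmission time of $\ell$, or $j=0$ if there is none. It stops at time zero. Let $c_k(i)\in[0,1]$ be the probability that the walk visits $(k,i)$. Unrolling \eqref{eq:sys} gives
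\begin{equation}\label{eq:weights}
U_n=\sum_{i=1}^n\sum_kc_k(i)g_k(i).
\end{equation}
Let $\zeta_k(i)=e_k(i)/\sqrt{\Var e_k(i)}$, which is standard Gaussian, and define
\[
\Omega_j(t)=\frac1n\sum_{i=1}^n\sum_kb_k(\xi^\T R_k\xi)\,\E_{t\xi}\big[c_k(i)^j\zeta_k(i)^2\big],\qquad j=1,2.
\]
We claim that, for a suitable $C_0$,
\begin{equation}\label{eq:Om}
\Omega_1(t)\ge\omega,\qquad \Omega_2(t)\le\chi\,\Omega_1(t).
\end{equation}

Split $\{1,\dots,n\}$ into blocks of length $L_0$. By \eqref{eq:fire}, every node transmits in a given block with probability at least $1-Ne^{-pL_0}\ge3/4$. In that case the walk cannot jump over the block, so the weights in the block sum to at least one. Also, with probability at least $3/4$, all $|\zeta_k(i)|$ in the block exceed $1/(4NL_0)$. Both events occur together with probability at least $1/2$. So each block contributes at least $1/(32N^2L_0^2)$ to $\sum_{i,k}\E[c_k(i)\zeta_k(i)^2]$. This proves $\Omega_1\ge\omega$.

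Now let $L\ge1$, and suppose that node $k$ transmits at some time in $(i,i+L]$. If $i<n$, the walk can enter $(k,i)$ only from one of these $L$ times, and each move selects $k$ with probability at most $\bar a$. Hence $c_k(i)\le\bar aL$. The same bound holds for $i=n$, because $c_k(n)=\pi_k\le\bar a$. Given $\F_i$, node $k$ is silent throughout $(i,i+L]$ with probability at most $e^{-pL}$. Therefore
\[
\Omega_2\le\bar aL\,\Omega_1+\kappa^2Ne^{-pL}.
\]
Take $L=\lceil p^{-1}\log(\kappa^2N^2/\omega)\rceil$. Since $\bar a\ge1/N$, the last term is at most $\omega/N\le\bar a\,\Omega_1$. Also $L+1\le C_0\log N$, with $C_0$ depending only on $\kappa$ and $\Theta$. Together with $\Omega_2\le\Omega_1$, this proves \eqref{eq:Om}.

\emph{Step 3: The weights barely depend on the direction $\xi$.} In this step, $o(1)$ refers to $M\to\infty$ with $n$ fixed. It is uniform in $t\le w_+$, in $\xi$, and in the parameters allowed by Assumption~\ref{as:2}.

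Define $\phi_k(i)$ and $u_k^\perp(i)$ as in \eqref{eq:split}. Run a second copy of \eqref{eq:sys} from zero with inputs $b_ke_k(i)u_k^\perp(i)$, and let $c_k^\perp(i)$ be its weights. By \eqref{eq:linear}, up to and including the first mismatch, the vectors tested in the two copies differ by at most $C\sum_{i\le n}\sum_k|e_k(i)\phi_k(i)|$. This quantity has mean at most $Cn$, so it exceeds $M^{1/4}$ with probability at most $CnM^{-1/4}$. When it does not, a mismatch requires the $Y_k$-norm of a vector tested in the first copy to be within $\sqrt\kappa M^{1/4}$ of $r_k$. By \eqref{eq:shell}, the two patterns therefore agree up to time $n$ with probability at least $1-CnM^{-1/16}$.

The weights lie in $[0,1]$, and $e_k(i)\phi_k(i)$ has a bounded fourth moment. So \eqref{eq:weights} gives
\begin{equation}\label{eq:dec}
\Big\|\xi^\T U_n-\sum_{i,k}b_kc_k^\perp(i)e_k(i)\phi_k(i)\Big\|_{L^2}=o(1).
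\end{equation}
Likewise, replacing $c_k(i)$ by $c_k^\perp(i)$ changes $\Omega_j$ by $o(1)$.

Condition on all $e_k(i)$ and $u_k^\perp(i)$, which determines the weights $c_k^\perp(i)$. The $\phi_k(i)$ are then independent Gaussians with means $t(\xi^\T R_k\xi)e_k(i)/\Var e_k(i)$. If $t=0$, they are centered with variances $\xi^\T R_k\xi$, and $\xi^\T S_n=\sum_{i,k}e_k(i)\phi_k(i)/\sigma_k^2$. Consequently \eqref{eq:dec} yields
\begin{align*}
n^{-1}\E_{t\xi}[\xi^\T U_n]&=t\,\Omega_1(t)+o(1),\\
n^{-1}\E_0[\xi^\T U_n\,\xi^\T S_n]&=\Omega_1(0)+o(1),\\
n^{-1}\E_0[(\xi^\T U_n)^2]&\le\max_k(b_k\sigma_k^2)\,\Omega_2(0)+o(1).
\end{align*}
By \eqref{eq:mix} and Lemma~\ref{lem:lin}, the left sides are within $Cn^{-1/2}$ of $\xi^\T h(t\xi)$, $\xi^\T K\xi$ and $\xi^\T\Sigma\xi$, respectively. The constant does not depend on $M$. Choosing first $n$ and then $M_0$ makes all errors as small as we wish. The first bound in \eqref{eq:Om} then gives \eqref{eq:goal}. The second gives \eqref{eq:gain}, where the errors are absorbed using $\xi^\T K\xi\ge\omega/2$. \qed

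\section{Proof of Theorem~\ref{thm:gen}}\label{ap:gen}
Write \eqref{eq:err} as $\tw(i)=\mathcal B(i)\tw(i-1)+f(i)$. The term $f(i)$ is $\F_i$-measurable, and $\sup_i\|f(i)\|_{L^2}<\infty$. The matrix $\mathcal E$ represents the map $\mathcal T(W)=\E[\mathcal B(i)^\T W\mathcal B(i)]$. By independence,
\[
\|\mathcal B(i)\cdots\mathcal B(j+1)f(j)\|_{L^2}\le\|\mathcal T^{i-j}(I)\|^{1/2}\|f(j)\|_{L^2},
\]
and the same bound applies to the initial error. If $\rho(\mathcal E)<1$, these bounds are summable, so the MSD is finite.

Suppose that $\rho=\rho(\mathcal E)>1$. The spectral radius of a positive map on matrices is an eigenvalue with a positive semidefinite eigenvector \cite{EH78}. So $\mathcal T(W)=\rho W$ for some nonzero $W\succeq0$. Then $n_i=(\E\|\tw(i)\|_W^2)^{1/2}$ satisfies $n_i\ge\sqrt\rho\,n_{i-1}-C$, where $C$ does not depend on the initialization. Since $\mathcal T(W)\ne0$, we have $\mathcal AW\mathcal A^\T\ne0$. Hence $\psi(0)$ can be chosen with $n_0>C/(\sqrt\rho-1)$, and then $n_i\to\infty$.

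Finally, let $\beta<1$. Run ATC with the same data and initialization. Let $D_k(i)$ be the difference between the two errors at node $k$. Minkowski's inequality and independence give
\[
\max_k\|D_k(i)\|_{L^2}\le\beta\max_k\|D_k(i-1)\|_{L^2}+\alpha r .
\]
Thus $\|D_k(i)\|_{L^2}\le\alpha r/(1-\beta)$. The same contraction shows that $\MSD_\atc$ is finite, and \eqref{eq:gen} follows from the triangle inequality. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{ap:main}
\emph{Step 1: The Lyapunov equation.} By \eqref{eq:coer}, $\|e^{-tK}\|\le e^{-ct}$. The unique solution is therefore
\[
Z=\int_0^\infty e^{-tK}\Sigma e^{-tK^\T}dt .
\]
Cauchy--Schwarz in \eqref{eq:KS} gives $(\xi^\T K\xi)^2\le C\,\xi^\T\Sigma\xi$, so $\Sigma\succ0$ and $Z\succ0$. We have $\|e^{-tK}-e^{-tK_\atc}\|\le te^{-ct}\|K-K_\atc\|$, so \eqref{eq:small} yields $\|Z-Z_\atc\|\le C\theta^{1/24}$. Also $Z_\atc\succeq cI_M$. These constants do not depend on $M$, and \eqref{eq:a} follows after decreasing $\theta_0$. Inequality \eqref{eq:b} follows from \eqref{eq:gain} and
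\[
\int_0^\infty e^{-tK}(K+K^\T)e^{-tK^\T}dt=I_M .
\]

In the remaining steps, constants may depend on everything except $\mu$ and time. All estimates are for small $\mu$ and for times beyond some $i_0(\mu)$.

\emph{Step 2: Preliminary moments.} Fix an even $m$. Only finitely many values of $m$ are needed below. Uniformly over unit $\xi$,
\[
\E\|(I_M-\mu_ku_ku_k^\T)\xi\|^m=1-m\mu_k\xi^\T R_k\xi+O(\mu^2).
\]
Since $r=O(\mu)$, recursion \eqref{eq:err} gives
\[
\max_k\|\tw_k(i)\|_{L^m}\le(1-c\mu)\max_k\|\tw_k(i-1)\|_{L^m}+C\mu .
\]
So $\tw_k(i)$, $g_k(i)$ and $H(i)$ are bounded in $L^m$. By \eqref{eq:pert}, so is $\diam X(i)$. The centroid error $x(i)=w^\circ-\sum_k\pi_k\psi_k(i)$ therefore satisfies
\begin{equation}\label{eq:cent}
x(i)=x(i-1)-\mu H(i),\qquad \|\tw_k(i)-x(i)\|_{L^m}\le C\mu .
\end{equation}

\emph{Step 3: Comparison with the frozen system.} Let $T=\lceil\log^2(1/\mu)\rceil$, so that $\eta^T=O(\mu^2)$. Condition on $\F_t$, and let $w$ be $\F_t$-measurable. Consider the next $n$ rounds of pairs $(u_k(i),e_k(i))$. By the chain rule, the relative entropy of their true conditional law with respect to $\Prob_w$ is
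\[
\mathcal D=\sum_{i=t+1}^{t+n}\sum_k\frac{\E\big[\|\tw_k(i-1)-w\|_{R_k}^2\mid\F_t\big]}{2\sigma_k^2}.
\]
Relative entropy dominates the squared $L^2$ distance between the square roots of the densities. By Cauchy--Schwarz, every function $f$ of $X(t)$ and these pairs thus satisfies
\begin{equation}\label{eq:hell}
\big|\E[f\mid\F_t]-\E_wf\big|\le\big(2\E[f^2\mid\F_t]+2\E_wf^2\big)^{1/2}\,\mathcal D^{1/2}.
\end{equation}
Here the frozen system starts from $X(t)$. The increments $H$ are the same functions of $X(t)$ and the pairs under both laws.

First take $w=x(t)$ and $n=T$. By \eqref{eq:cent}, $\|\mathcal D^{1/2}\|_{L^8}\le C\mu T^{3/2}$. Apply \eqref{eq:hell} to the entries of $H(t+T)$, and then use \eqref{eq:mix}. This gives
\begin{equation}\label{eq:avg}
\big\|\E[H(t+T)\mid\F_t]-h(x(t))\big\|_{L^4}=\tO(\mu).
\end{equation}
Next take $w=0$, $t=i-2T$ and $n=2T$, and apply \eqref{eq:hell} to the entries of $H(i)H(i-j)^\T$. With \eqref{eq:mix}, we obtain, uniformly for $0\le j<T$,
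\begin{equation}\label{eq:cov}
\big\|\E[H(i)H(i-j)^\T]-\Gamma_j\big\|\le\tO(1)\big(\|x(i-2T)\|_{L^2}+\mu\big).
\end{equation}

\emph{Step 4: Fourth moment.} Put $m_i=\|x(i)\|_{L^4}\le C$, $F(x)=\|x\|^2x$ and $t=i-T$. Expanding \eqref{eq:cent} gives
\[
m_i^4\le m_{i-1}^4-4\mu\,\E[F(x(i-1))^\T H(i)]+C\mu^2(m_{i-1}+\mu)^2 .
\]
We have $\|x(i-1)-x(t)\|_{L^4}=\tO(\mu)$ and $\|F(x)-F(x')\|\le3\max\{\|x\|,\|x'\|\}^2\|x-x'\|$. Replacing $F(x(i-1))$ by $F(x(t))$ thus changes the expectation by at most $\tO(\mu)(m_{i-1}+\mu)^2$. By \eqref{eq:avg} and \eqref{eq:coer},
\[
\E[F(x(t))^\T H(i)]\ge c\,m_t^4-\tO(\mu)m_t^3 .
\]
Since $|m_t-m_{i-1}|=\tO(\mu)$, it follows that
\[
m_i^4\le(1-4c\mu)m_{i-1}^4+\tO(\mu^2)(m_{i-1}+\mu)^2\le(1-2c\mu)m_{i-1}^4+\tO(\mu^3).
\]
Hence $m_i=\tO(\mu^{1/2})$ for all large $i$.

\emph{Step 5: Second moment.} Let $W_i=\E[x(i)x(i)^\T]$ and again $t=i-T$. Since $x(i-1)=x(t)-\mu\sum_{j=1}^{T-1}H(i-j)$,
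\begin{align*}
\E[H(i)x(i-1)^\T]&=\E[H(i)x(t)^\T]-\mu\sum_{j=1}^{T-1}\E[H(i)H(i-j)^\T]\\
&=KW_{i-1}-\mu\sum_{j\ge1}\Gamma_j+\tO(\mu^{3/2}).
\end{align*}
For the first term we used \eqref{eq:avg}, then \eqref{eq:near} with $n=T$, and the bounds $\E\|x(t)\|^3=\tO(\mu^{3/2})$ and $W_t-W_{i-1}=\tO(\mu^{3/2})$ from Step 4. For the sum we used \eqref{eq:cov} and Step 4. Now \eqref{eq:cent}, \eqref{eq:cov} with $j=0$, and \eqref{eq:GK} give
\[
W_i=W_{i-1}-\mu(KW_{i-1}+W_{i-1}K^\T)+\mu^2\Sigma+\tO(\mu^{5/2}).
\]
Without its last term, this recursion has the fixed point $\mu Z$. By \eqref{eq:coer}, its linear part contracts the Frobenius norm by a factor $1-c\mu$ for small $\mu$. Therefore $\limsup_i\|W_i-\mu Z\|=\tO(\mu^{3/2})$. Finally, \eqref{eq:cent} and Step 4 give $\E\|\tw_k(i)\|^2=\Tr W_i+\tO(\mu^{3/2})$, which proves \eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{ap:rate}
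Given $\F_{i-1}$ and $u_k(i)$, node $k$ is silent only if $v_k(i)$ lies in an interval of length at most $2r_k/(b_k\|u_k(i)\|_{Y_k})$. The centered interval of this length is the most likely one, which proves \eqref{eq:low}.

Step 2 of Appendix~\ref{ap:main} does not use \eqref{eq:cond}. It shows that, for large $i$ and with probability at least $1/2$, both $\diam X(i-1)$ and $\|\tw_k(i-1)\|$ are below a constant independent of $\mu$. The function
\[
(x,w)\mapsto\Prob\big(\|x+b_ku_k(u_k^\T w+v_k)\|_{Y_k}<r_k\big)
\]
is positive and lower semicontinuous, so it has a positive minimum on every compact set. Hence $\limsup_{\mu\to0}\ENTR<1$.

For \eqref{eq:up}, we may assume $q\theta\ge1$, since $\ENTR\le1$. Let $\mathcal L=(I_N-A)\otimes I_M$, $V(i)=\frac12z(i)^\T\mathcal Lz(i)\ge0$ and $\Delta=z(i)-z(i-1)$. If node $k$ is silent, then $\Delta_k=0$. If it transmits, then $\|\Delta_k\|>\theta\sqrt M\ge\|y_k(i-1)-z_k(i-1)\|$ and
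\[
\Delta_k=-(\mathcal Lz(i-1))_k+a_{kk}\big(y_k(i-1)-z_k(i-1)\big)+g_k(i).
\]
In both cases, $\Delta_k^\T(\mathcal Lz(i-1))_k\le-(1-a_{kk})\|\Delta_k\|^2+\|\Delta_k\|\|g_k(i)\|$. By the definition of $q$,
\[
V(i)-V(i-1)=\Delta^\T\mathcal Lz(i-1)+\tfrac12\Delta^\T\mathcal L\Delta\le\sum_k\Big(\|\Delta_k\|\|g_k(i)\|-\frac q2\|\Delta_k\|^2\Big).
\]
Put $G_k=\|g_k(i)\|/\sqrt M$. The quantity $\|\Delta_k\|\|g_k(i)\|-\frac q4\|\Delta_k\|^2$ is at most $MG_k^2/q$, and it is positive only if $G_k>q\theta/4$. Thus
\[
\frac{q\theta^2M}4\sum_k\gamma_k(i)\le V(i-1)-V(i)+\frac Mq\sum_kG_k^2\,\mathbf 1\{G_k>q\theta/4\}.
\]
Taking expectations and averaging over time yields
\[
\ENTR\le\frac4{q^2\theta^2}\max_k\limsup_{i\to\infty}\E\big[G_k^2\,\mathbf 1\{G_k>q\theta/4\}\big].
\]
Let $G_k^0=b_k|v_k(i)|\|u_k(i)\|/\sqrt M$. Considering separately whether $G_k^0\ge G_k/2$, we get
\[
G_k^2\,\mathbf 1\{G_k>q\theta/4\}\le4(G_k^0)^2\,\mathbf 1\{G_k^0>q\theta/8\}+4(G_k-G_k^0)^2 .
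\]
The last term has expectation at most $C\,\E\|\tw_k(i-1)\|^2$, which is $O(\mu)$ for large $i$ by Theorem~\ref{thm:main}. Finally, $G_k^0\le\frac\kappa2(v_k(i)^2+\|u_k(i)\|^2/M)$ has an exponential moment bounded in terms of $\kappa$ alone. This proves \eqref{eq:up}. \qed

\end{document}
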